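# Which Regeneration State Does $i^*$-Adaptation Identify? Escape Rates and the Sharp Factor $1+e$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $i^*$-adaptation rule of Campos-Náñez and Patek abandons any regenerative cycle that outlasts a threshold, adopts the current state as the regeneration state, and raises the threshold by one. It was designed to find a frequently visited state. We ask which state it actually finds, and how good that state is. When the transition matrices converge to a limit that is reversible or has positive diagonal, we show that all but a vanishing fraction of the cycles use a state of maximal *escape rate*. Such a state may be rarely visited. Nevertheless, we prove that in every finite irreducible chain its worst-case expected hitting time is at most $1+e$ times the best possible, and that $1+e$ is sharp. The most likely state has no constant-factor guarantee. If a random delay is inserted after each abandoned cycle, a finite-time guarantee also holds. For instance, if some state can always be reached in mean time $h$, then in expectation all but $132h^2\sqrt m$ of the first $m$ cycles use a state that can always be reached in mean time $5h$, whatever the number of states.

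## 1 Introduction

Regenerative methods for optimizing a Markov chain, such as the batch algorithm of Marbach and Tsitsiklis [13], cut a simulated path at its visits to one state, which we call the *anchor*. With a poor anchor, the method spends its time waiting for cycles to end. Campos-Náñez and Patek [7, 8] proposed a remedy, $i^*$-adaptation, that stores only the anchor and a threshold. Their analysis addresses whether the rule preserves convergence of the optimization. It does not address whether the rule finds a good anchor, and the stated intuition is that each new anchor estimates the most likely state. In this paper we determine which anchors the rule selects and compare them with the best anchor.

Let $P=[p_{xy}]$ be an irreducible transition matrix on a finite set $S$ with $|S|\ge2$. Let $X_n$ be the chain, $\pi$ its steady-state distribution, and $T_i=\min\{n\ge1:X_n=i\}$. We judge an anchor $i$ by
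$$H_i=\max_{x\in S}E_x[T_i],\qquad\text{and we put}\qquad H_*=\min_iH_i .$$
Thus $H_i$ is the smallest number that bounds the expected remaining length of a cycle at every stage of that cycle. It also controls the noise in the gradient estimate (see Eqn. (3) below).

Let $Q_i$ be $P$ with column $i$ replaced by zeros, so that $(Q_i^n)_{xy}=\Pr_x(X_n=y,\ T_i>n)$. Its spectral radius $\rho_i<1$ equals that of $P$ with row and column $i$ deleted. The *escape rate* of $i$ is
$$\kappa_i=-\log\rho_i\in(0,\infty].$$
We put $\kappa_*=\max_i\kappa_i$ and call the elements of $S_*=\{i:\kappa_i=\kappa_*\}$ the *fastest* states. We write $H_i(P)$ and $\rho_i(P)$ when the matrix needs to be named.

Our analysis of the original rule uses the following condition. It holds for every reversible chain, and for every continuous-time chain uniformized at a rate exceeding all its exit rates.

**Condition (C)** *Either $p_{xx}>0$ for all $x$, or $p_{xy}>0$ implies $p_{yx}>0$ for all $x,y$.*

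In Section 2, we review earlier work and recall the rule. In Section 3, we show that the most likely state can be a bad anchor. In Section 4, we describe a resonance in the original rule and a delay that removes it. In Section 5, we state and prove the main results, deferring intermediate estimates and extremal examples to the appendices. In Section 6, we return to the numerical example of [8] and conclude.

## 2 Background

### 2.1 Literature Review

The choice of return state is a classical issue in regenerative simulation. Calvin [6] studies which asymptotic quantities depend on it, and Andradóttir, Calvin and Glynn [2] shorten cycles by splitting. In these works the regeneration structure is fixed in advance. We know of no earlier analysis of the anchors produced by the rule of [7, 8].

Bunimovich and Yurchenko [5] asked where a hole should be placed to maximize the escape rate. Bakhtin and Bunimovich [3] treated Markov chains, where they call a fastest state an *optimal sink*. They showed that escape rates order the tails of hitting times beyond a time that depends on the chain, and that the optimal sink need not be the most likely state. An eventual ordering of tails gives no bound on means. Hunt [12] uses a qualitative link between the two criteria to motivate a hitting-time objective for choosing sinks.

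The inequality $\kappa_i\ge1/H_i$ is standard. It has no converse for an individual state, since a directed cycle has $\kappa_i=\infty$ and $H_i=|S|$. For reversible chains, Aldous and Brown [1] compare the escape rate of a target with its mean hitting time from stationarity, and Berestycki, Hermon and Teyssier [4] have recently refined the comparison. Their error terms involve the relaxation time. Griffiths et al. [10] give sharp inequalities among hitting times of large sets without reversibility, but these do not involve escape rates. Theorem 2 below compares the optimizers of the two criteria. It allows the worst initial state, requires no reversibility, and has no error term. We have not found it in the literature with any universal constant.

Several of our tools are borrowed. Appendix A.3 uses the first-entrance, last-exit decomposition [14]. Removing periodicity with a uniform random time is the usual Cesàro device. The logarithmic growth in Theorem 1 is an adaptive relative of the Erdős–Rényi law for longest runs [9], and the switching comparator in Theorem 3 is in the spirit of [11].

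### 2.2 The $i^*$-Adaptation Rule from [8]

Cycles are numbered $k=0,1,\dots$, and $\mathcal F_k$ is the history at the start of cycle $k$. That cycle has an anchor $I_k$, an integer threshold $\tau_k$, and a transition matrix $P_k$. In [8], $P_k=P(\theta_k)$, where $\theta_k$ follows a stochastic gradient recursion. We need only the following standing assumption, so the form of that recursion plays no role.

**Assumption 1** *Each $P_k$ is irreducible and $\mathcal F_k$-measurable.*

**Algorithm 1 ($i^*$-Adaptation)** *Fix $I_0\in S$ and $\tau_0\ge1$. In cycle $k$, simulate $P_k$ from $I_k$ until it returns to $I_k$ or has made $\tau_k$ transitions.*

1. **(Normal Cycle)** *If it has returned, set $I_{k+1}=I_k$ and $\tau_{k+1}=\tau_k$.*
2. **(Broken Cycle)** *Otherwise, let $I_{k+1}$ be the current state and set $\tau_{k+1}=\tau_k+1$.*

The cycles with threshold $t$ form *epoch* $t$. They share one anchor, and at most one of them is broken. We write
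$$\beta_k=\Pr(\text{cycle }k\text{ is broken}\mid\mathcal F_k),\qquad N_i(m)=\#\{k<m:I_k=i\}.$$

## 3 The Trouble with the Most Likely State

The rule of thumb in [8] is to maximize $\pi_i$, which minimizes the mean cycle length. A small mean, however, can conceal a mixture of many very short cycles and a few very long ones.

For example, let $L\ge3$ and take the directed cycle $0\to1\to\dots\to L-1\to0$. Add a state $y$. From $0$, the chain goes to $y$ with probability $2/L$ and to $1$ otherwise. From $y$, it goes to $1$ with probability $1/L$ and stays otherwise. Then $y$ is twice as likely as any other state. Reaching $y$ from $1$ takes $L/2$ laps on average, so
$$H_y\ge L^2/2,\qquad\text{whereas}\qquad H_0\le2L .$$
The most likely state is therefore worse than the best by an unbounded factor. The same holds for the matrix $(I+P)/2$, which satisfies (C). Our results show that $i^*$-adaptation avoids this failure.

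## 4 Resonance and a Delayed Rule

Algorithm 1 can overlook the best anchor for an arithmetic reason. Let $S=C_0\cup C_1\cup C_2$, where $|C_0|=|C_1|=M$ and $C_2=\{j\}$. From $C_r$, the chain jumps to a uniform state of $C_{r+1\bmod3}$. Then $H_j=3$, while $H_i\ge3M$ for $i\ne j$. Start in $C_0$ with $\tau_0=3$. After $n$ breaks the anchor lies in $C_r$, where
$$r\equiv3+4+\dots+(n+2)\equiv n(n-1)/2\pmod 3 .$$
No triangular number is congruent to $2$ modulo $3$, so $j$ is never selected.

This chain is periodic. Now fix $m$ and mix it with the uniform transition matrix, giving the latter a sufficiently small weight. All entries become positive, $H_*\le4$, and with probability at least $1/2$ each of the first $m$ anchors has $H_i\ge2M$. Hence Algorithm 1 admits no finite-time guarantee in terms of $H_*$ alone. The following change repairs this.

**Algorithm 2 (Delayed $i^*$-Adaptation)** *Proceed as in Algorithm 1, except that when cycle $k$ is broken, draw $D$ independently and uniformly from $\{1,\dots,\tau_k\}$, simulate $D$ more transitions of $P_k$, and let $I_{k+1}$ be the state reached.*

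## 5 Main Results

Our first theorem identifies the anchors. We use the convention $1/\infty=0$.

**Theorem 1** *Let $\Omega_0$ be the event that $P_k$ converges to an irreducible matrix $P$, which may be random. For Algorithm 1, require also that $P$ satisfy (C). Almost surely on $\Omega_0$, the following hold, with escape rates computed at $P$.*

*(a) $\tau_m/\log m\to1/\kappa_*$.*

*(b) $N_i(m)\le m^{\kappa_i/\kappa_*+o(1)}$ for every $i\notin S_*$. In particular, the fraction of cycles anchored in $S_*$ tends to one.*

*(c) For Algorithm 2, if $\kappa_*<\infty$, then $N_i(m)=m^{\kappa_i/\kappa_*+o(1)}$ for every $i\in S$.*

By (a), each of the first $m$ cycles uses $O(\log m)$ transitions. So the fraction of *transitions* simulated with an anchor in $S_*$ also tends to one.

Our second theorem shows that these anchors are good. Define
$$\psi(s)=s^{1/(s-1)}\quad(s>0,\ s\neq1),\qquad\psi(1)=e .$$
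This function is continuous and strictly decreasing, and $\psi(1/2)=4$.

**Theorem 2** *Let $P$ be irreducible, $h\ge H_*$ and $s>0$. If $\kappa_i\ge s/h$, then $H_i\le(1+\psi(s))h$. In particular,*
$$H_i\le(1+e)H_*\qquad\text{for every }i\in S_* .$$

Our third theorem requires no convergence of $P_k$, and it allows the best anchor to move.

**Theorem 3** *Run Algorithm 2. Let $0<s<1$, $h\ge1$, and $\log m\ge\max\{\tau_0/h,\ 2/(1-s)\}$. Suppose there are states $j_0,\dots,j_{m-1}$, with $j_k$ being $\mathcal F_k$-measurable, such that almost surely $H_{j_k}(P_k)\le h$ for all $k<m$ and the sequence changes value at most $K$ times. Let*
$$B_m=\#\{k<m:\ H_{I_k}(P_k)>(1+\psi(s))h\}.$$
*Then*
$$E[B_m]\le\frac{11}{s(1-s)}\left(\frac{1+s}{1-s}\right)^{K+1}h^2m^s .$$

The algorithm is not told $h$, $s$ or $K$. Taking $s=1/2$ and $K=0$ gives the bound in the abstract, valid once $\log m\ge\max\{\tau_0/h,4\}$. The next result, proved in Appendix B, shows that the constant $1+e$ and the exponent $s$ are both exact.

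**Proposition 1** *(a) There are matrices satisfying (C), each with a unique fastest state $z$, along which $H_z/H_*\to1+e$ and $\pi_z/\max_x\pi_x\to0$.*

*(b) For any $0<s'<s<1$ there is a matrix $P$ such that Algorithm 2, with $P_k\equiv P$ and $h=H_*$, almost surely has $B_m\ge m^{s'}$ for all large $m$.*

The proofs share some elementary facts, verified in Appendix A.1.

**Lemma 1** *Let $H_j\le h$ and $x\in S$. For real $t\ge0$, put $\bar F(t)=\Pr_x(T_j>t)$ and $G(t)=E_x[(T_j-t)^+]$. Then*
$$G(t)\le h\bar F(t),\qquad G(t)\le G(0)e^{-t/h},\qquad\bar F(t)\le e^{1-t/h}.\tag{1}$$
*In particular, $\kappa_j\ge1/h$. If $t\ge1$ is an integer and $D$ is independent and uniform on $\{1,\dots,t\}$, then*
$$\Pr\nolimits_x(X_D=j)\ge1/h-1/t.\tag{2}$$

### 5.1 Proof of Theorem 2

Choose $j$ with $H_j\le h$. We may assume $i\ne j$. The idea is that a large escape rate through $i$ forces a definite share of the cycles at $j$ to visit $i$.

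Start the chain at $j$ and write
$$T=T_j,\qquad\mu=E_j[T],\qquad p=\Pr\nolimits_j(T_i<T_j)>0,\qquad\alpha=s/h .$$
Successive cycles at $j$ are i.i.d., and each visits $i$ with probability $p$. By Wald's identity, $E_j[T_i]\le\mu/p$. Also $H_i\le h+E_j[T_i]$. So it suffices to show that $\mu/p\le h\psi(s)$.

*Step 1: the escape rate.* Let $\varphi(\xi)=E_j[\xi^T;\,T_j<T_i]$. For $0<\xi<e^\alpha\le1/\rho_i$, the series
$$\sum_{n\ge0}\xi^n(Q_i^n)_{jj}=\sum_{r\ge0}\varphi(\xi)^r$$
converges, so $\varphi(\xi)<1$. Monotone convergence gives $\varphi(e^\alpha)\le1$. Take $\bar F$ and $G$ as in Lemma 1 with $x=j$. For any $a>0$, splitting according to whether the cycle visits $i$ gives
$$1+\alpha\int_0^ae^{\alpha t}\bar F(t)\,dt=E_j\big[e^{\alpha\min(T,a)}\big]\le\varphi(e^\alpha)+e^{\alpha a}p\le1+e^{\alpha a}p .$$

*Step 2: the residual cycle length.* Take $a=h\log\psi(s)$, which is the solution of $h^{-1}\int_0^ae^{(s-1)u/h}du=1$. For $0\le t\le a$, define
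$$W(t)=\frac{e^{\alpha t}}h\int_0^{a-t}e^{(s-1)u/h}\,du .$$
Then $W(0)=1$, $W(a)=0$, $0\le W(t)\le e^{\alpha t}$, and $W'(t)=(W(t)-e^{\alpha t})/h$. The function $G$ is Lipschitz, with $G'=-\bar F$ almost everywhere. Using $G\le h\bar F$, we get
$$-(WG)'=W\bar F+(e^{\alpha t}-W)\,G/h\le e^{\alpha t}\bar F .$$
Integrating over $[0,a]$ yields $\mu\le\int_0^ae^{\alpha t}\bar F(t)\,dt$.

Together the two steps give $\alpha\mu\le e^{\alpha a}p$, that is,
$$\frac\mu p\le\frac hs\,\psi(s)^s=h\psi(s).$$
Finally, Lemma 1 gives $\kappa_*\ge1/H_*$. So the result applies to every $i\in S_*$ with $h=H_*$ and $s=1$. ■

### 5.2 Proof of Theorem 3

We need to know that a slow anchor is abandoned quickly, with constants free of $|S|$. The following is proved in Appendix A.2.

**Proposition 2** *If $h\ge H_*$, $0<s<1$ and $\kappa_i\le s/h$, then for all integers $t\ge1$,*
$$\Pr\nolimits_i(T_i>t)\ge\frac{1-s}{h}\,e^{-st/h}.$$

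Put $w(t)=e^{st/h}$. By Theorem 2, the anchor of a cycle counted by $B_m$ has escape rate below $s/h$. Such a cycle therefore has $\beta_kw(\tau_k)\ge(1-s)/h$. Each threshold produces at most one break, so
$$E[B_m]\le\frac h{1-s}E\sum_{k<m}\beta_kw(\tau_k)=\frac h{1-s}E\sum_{t=\tau_0}^{\tau_m-1}w(t)\le\frac{h^2}{s(1-s)}E[w(\tau_m)].$$
Let $R=(1+s)/(1-s)$. It remains to prove that $E[w(\tau_m)]\le11R^{K+1}m^s$.

Set $n=\lceil h\log m\rceil$ and $j_m=j_{m-1}$. Let $K_k$ be the number of changes in $j_0,\dots,j_k$. Define
$$Z_k=\begin{cases}R^{-K_k}\,w(\tau_k),&\text{if }\tau_k\ge n\text{ and }I_k=j_k,\\ R^{1-K_k}\,w(\max\{\tau_k,n\}),&\text{otherwise.}\end{cases}$$
Since $\tau_0\le n$, we have $Z_0\le Rw(n)\le Re\,m^s$.

We pass from $Z_k$ to $Z_{k+1}$ by first updating the anchor and threshold, and then updating $j_k$ and $K_k$. The second update cannot increase $Z$. For the first, write $t=\tau_k$ and consider three cases.

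1. If $t<n$, then $\tau_{k+1}\le n$ and $Z$ cannot increase.

2. If $t\ge n$ and $I_k\ne j_k$, only a break changes $Z$. Since $t\ge2h/(1-s)$, Eqn. (2) shows that, given a break, the new anchor is $j_k$ with probability at least $(1+s)/(2h)$. Given a break, $Z$ is therefore multiplied on average by at most
$$e^{s/h}\Big(1-\frac{1+s}{2h}\big(1-R^{-1}\big)\Big)=e^{s/h}(1-s/h)\le1 .$$

3. If $t\ge n$ and $I_k=j_k$, then $\beta_k\le e^{1-t/h}$ by Eqn. (1). The expected increase is at most
$$Rw(t+1)e^{1-t/h}\le Re^2e^{-(1-s)t/h}\le Re^2m^{s-1}.$$

Summing over $k<m$ gives $E[Z_m]\le(e+e^2)Rm^s\le11Rm^s$. Since $Z_m\ge R^{-K}w(\tau_m)$, the proof is complete. ■

### 5.3 Proof of Theorem 1

An epoch with threshold $t$ and anchor $i$ lasts roughly $e^{\kappa_it}$ cycles. The main issue is whether the fastest states are selected often enough, since Algorithm 1 draws its new anchor from a distribution conditioned on a rare event.

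Say that $J\subset S$ is *accessible on* a set $U$ of matrices if there are $q>0$, $t_0$, and states $f(i,t)$, defined for $i\notin J$ and $t\ge t_0$, with two properties:

- Under any $P'\in U$, given that a cycle with anchor $i$ and threshold $t$ is broken, the next anchor is $f(i,t)$ with probability at least $q$.
- Iterating $(i,t)\mapsto(f(i,t),t+1)$ leads to a state of $J$ in at most three steps.

The following estimates are proved in Appendix A.3. A prime denotes probability under $P'$.

**Proposition 3** *Let $P$ be irreducible. Each statement below holds on some neighborhood $U$ of $P$, with constants independent of $P'\in U$ and of the integer $t\ge0$.*

*(a) There is $c>0$ with $\Pr'_i(T_i>t)\ge c\,\rho_i(P')^t$ for all $i$.*

*(b) Given $j$ and $0<\kappa<\kappa_j(P)$, there is $A$ with $\max_x\Pr'_x(T_j>t)\le Ae^{-\kappa t}$.*

*(c) For Algorithm 2, every nonempty set is accessible on $U$. For Algorithm 1, if $P$ satisfies (C), then $S_*(P)$ is accessible on $U$.*

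*Step 1: upper bounds on the counts.* Each threshold produces at most one break, so $E\sum_k\beta_k/\tau_k^2\le\sum_tt^{-2}$. Hence $\sum_k\beta_k/\tau_k^2<\infty$ almost surely.

On $\Omega_0$, let $\kappa>\kappa_i$. Proposition 3(a) and continuity of the spectral radius give $c'>0$ such that $\beta_k/\tau_k^2\ge c'e^{-\kappa\tau_k}$ for all large $k$ with $I_k=i$. Therefore
$$N_i(m)=O(e^{\kappa\tau_m})\qquad\text{for every }\kappa>\kappa_i.\tag{U}$$

*Step 2: lower bounds on the counts.* Fix a countable base for the space of irreducible stochastic matrices on $S$. Call $(U,J,\kappa)$ *admissible* if $U$ is in the base, $\kappa>0$ is rational, $J$ is accessible on $U$, and the bound in Proposition 3(b) holds on $U$ for all $j\in J$.

Fix an admissible triple and an integer $k_0$, and suppose first that $P_k\in U$ for all $k\ge k_0$. Consider epochs $t\ge\max\{t_0,\tau_0+k_0\}$. Given the history at the start of epoch $t$, accessibility shows that the probability that epochs $t,\dots,t+3$ all occur with anchors outside $J$ is at most $1-q^3$. For large $n$ and $t$, we thus have the following bounds.

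- Epochs $n,\dots,n+3\lfloor\sqrt n\rfloor$ all occur with anchors outside $J$ with probability at most $(1-q^3)^{\lfloor\sqrt n\rfloor}$.
- By a union bound, epoch $t$ has its anchor in $J$ and ends within $e^{\kappa t}/t^2$ cycles with probability at most $A/t^2$.

Both bounds are summable, so the Borel–Cantelli lemma applies. Almost surely on $\{\tau_m\to\infty\}$, for every large $m$ there is an epoch $t<\tau_m$, with $t=\tau_m-O(\sqrt{\tau_m})$, that is anchored in $J$ and contains at least $e^{\kappa t}/t^2$ cycles. Consequently,
$$\liminf_{m\to\infty}\frac1{\tau_m}\log\sum_{j\in J}N_j(m)\ge\kappa.\tag{L}$$

For a general process, switch permanently to a fixed matrix of $U$ at the first $k\ge k_0$ with $P_k\notin U$. The modified process satisfies our supposition, and it agrees with the original when there is no such $k$. There are only countably many choices of $(U,J,\kappa,k_0)$. By Proposition 3, then, almost surely on $\Omega_0\cap\{\tau_m\to\infty\}$, Eqn. (L) holds for $J=S_*$ and every $\kappa<\kappa_*$. For Algorithm 2 it also holds for each $J=\{i\}$ and every $\kappa<\kappa_i$.

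*Step 3: conclusion.* The counts sum to $m$. Hence (L) gives $\limsup\tau_m/\log m\le1/\kappa_*$, an inequality that is trivial if $\tau_m$ is bounded. If $\kappa_*<\infty$, summing (U) over $i$ gives $\liminf\tau_m/\log m\ge1/\kappa_*$. This proves (a). Substituting (a) into (U) gives (b), and substituting it into both (U) and (L) gives (c). ■

## 6 Discussion and Conclusions

We have shown that $i^*$-adaptation maximizes the escape rate, and that doing so minimizes the worst-case hitting time to within the sharp factor $1+e$.

This has a direct consequence for gradient estimation. Under the assumptions of [8], the estimate $F$ built from a complete cycle of length $T$ satisfies $\|F\|\le cT^2$. Here $c$ depends only on bounds for the rewards, their gradients, the average-reward estimate and the likelihood ratios. By Eqn. (1), $E_i[T_i^4]=12\int_0^\infty t^2G(t)\,dt\le24H_i^3E_i[T_i]$. The second moment per simulated transition therefore satisfies
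$$\frac{E_i\|F\|^2}{E_i[T_i]}\le24c^2H_i^3.\tag{3}$$
At the anchors identified in Theorem 1, this bound is within a universal factor of its minimum over all states.

We return briefly to the example of [8]. It is a birth–death chain on $\{0,\dots,100\}$ that moves up from $i$ with probability $(100-i)\theta/((100-i)\theta+25)$. Otherwise it moves down, or stays if $i=0$. Condition (C) holds. At the reported optimum $\theta=.2473$, we have $\pi_{i+1}/\pi_i<(100-i)\theta/25<1$, so $0$ is the most likely state.

State $0$ is not fastest, however. Deleting it leaves the irreducible block $\{1,\dots,100\}$, and $\rho_0\ge(p_{12}p_{21}+p_{23}p_{32})^{1/2}>.7$. Deleting state $1$ leaves a proper sub-block of that block, together with the entry $p_{00}<.51$. So $\rho_1<\rho_0$. When the algorithm converges to this optimum, the state it was meant to find anchors a vanishing fraction of its cycles.

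Our results have three limitations. We compare anchors through $H_i$ and the bound (3), not through the exact variance for a particular reward. We do not claim that the dependence on $h$ and $K$ in Theorem 3 is optimal. Finally, Section 4 shows that (C) cannot simply be dropped for Algorithm 1, but we do not know whether aperiodicity can replace it.

## References

[1] D. J. Aldous and M. Brown. Inequalities for Rare Events in Time-Reversible Markov Chains I. In *Stochastic Inequalities*, IMS Lecture Notes 22, 1992.

[2] S. Andradóttir, J. M. Calvin, and P. W. Glynn. Increasing the Frequency of Regeneration for Markov Processes. *Proceedings of the 1994 Winter Simulation Conference*, 1994.

[3] Y. Bakhtin and L. Bunimovich. The Optimal Sink and the Best Source in a Markov Chain. arXiv:1007.2035, 2010.

[4] N. Berestycki, J. Hermon, and L. Teyssier. Stationary Hitting Times on Vertex-Transitive Graphs. arXiv:2601.03864, 2026.

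[5] L. A. Bunimovich and A. Yurchenko. Where to Place a Hole to Achieve a Maximal Escape Rate. *Israel Journal of Mathematics*, 182, 2011.

[6] J. M. Calvin. Return-State Independent Quantities in Regenerative Simulation. *Operations Research*, 42(3):531–542, 1994.

[7] E. Campos-Náñez and S. D. Patek. On Improving the Performance of Simulation-Based Algorithms for Average Reward Processes with Application to Network Pricing. *Proceedings of the 2001 Winter Simulation Conference*, 2001.

[8] E. Campos-Náñez and S. D. Patek. Dynamically Identifying Regenerative Cycles in Simulation-Based Optimization Algorithms for Markov Chains. Technical Report SIE-020003, University of Virginia, 2003.

[9] P. Erdős and A. Rényi. On a New Law of Large Numbers. *Journal d'Analyse Mathématique*, 23:103–111, 1970.

[10] S. Griffiths, R. J. Kang, R. I. Oliveira, and V. Patel. Tight Inequalities among Set Hitting Times in Markov Chains. arXiv:1209.0039, 2012.

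[11] M. Herbster and M. K. Warmuth. Tracking the Best Expert. *Machine Learning*, 32:151–178, 1998.

[12] F. Y. Hunt. Finding Optimal Sinks for Random Walkers in a Network. arXiv:1704.02365, 2017.

[13] P. Marbach and J. N. Tsitsiklis. Simulation-Based Optimization of Markov Reward Processes. *IEEE Transactions on Automatic Control*, 46(2):191–209, 2001.

[14] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

## A Proofs of the Intermediate Results

### A.1 Proof of Lemma 1

The events $\{T_j>t\}$ and $\{T_j>\lfloor t\rfloor\}$ coincide, so the Markov property at time $\lfloor t\rfloor$ gives $G\le h\bar F$. Since $G'=-\bar F\le-G/h$ almost everywhere, $G(t)\le G(0)e^{-t/h}$. For $t\ge h$,
$$h\bar F(t)\le G(t-h)\le he^{1-t/h},$$
and for $t<h$ the tail bound is trivial. Because $\|Q_j^n\|_\infty=\max_x\Pr_x(T_j>n)$, it follows that $\kappa_j\ge1/h$.

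For Eqn. (2), let $\nu$ count the visits to $j$ at times $1,\dots,t$. Given the path up to visit $r-1$ (up to time $0$ if $r=1$), the wait for visit $r$ has mean at most $h$. That path also determines whether $r\le\nu+1$. Visit $\nu+1$ occurs after time $t$, so $t\le h(E_x[\nu]+1)$. Now use $\Pr_x(X_D=j)=E_x[\nu]/t$. ■

### A.2 Proof of Proposition 2

Choose $j$ with $H_j\le h$. Since $\kappa_j\ge1/h$, we have $j\ne i$. Let $v$ be a nonnegative right Perron vector of $P$ restricted to $S\setminus\{i\}$. Normalize it by $\max v=1$ and set $v(i)=0$. Then $Pv=Q_iv\ge\rho_iv$, and so
$$v-Pv\le1-\rho_i\le\kappa_i\le s/h .$$
Choose $x$ with $v(x)=1$. Optional stopping gives
$$1-v(j)=E_x\sum_{n=0}^{T_j-1}(v-Pv)(X_n)\le s .$$
Hence $\Pr_j(T_i>t)\ge(Q_i^tv)(j)\ge(1-s)\rho_i^t\ge(1-s)e^{-st/h}$.

Starting from $i$, the number of visits to $i$ before $T_j$, counting time $0$, is geometric with mean $1/\Pr_i(T_j<T_i)$. This mean is at most $E_i[T_j]\le h$. The result follows from
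$$\Pr\nolimits_i(T_i>t)\ge\Pr\nolimits_i(T_j<T_i)\,\Pr\nolimits_j(T_i>t).\qquad■$$

### A.3 Proof of Proposition 3

Let $\eta$ be half the smallest positive entry of $P$. Take $U$ small enough that $p'_{xy}\ge\eta$ whenever $p_{xy}>0$.

*Part (a).* A matrix norm dominates the spectral radius, so for each $t$ some $x$ has $\Pr'_x(T_i>t)\ge\rho_i(P')^t$. If $x\ne i$, a shortest path from $i$ to $x$ in the graph of $P$ does not revisit $i$, and it has probability at least $\eta^{|S|}$. So we may take $c=\eta^{|S|}$.

*Part (b).* By Gelfand's formula, $\|Q_j^r\|_\infty<e^{-\kappa r}$ for some $r\ge1$. This persists near $P$, and submultiplicativity gives the claim with $A=e^{\kappa r}$.

*Part (c), Algorithm 2.* Fix $j\in J$ and a bound $h$ for $H_j(P')$ near $P$. By Eqn. (2), we may take $f\equiv j$, $q=1/(2h)$ and $t_0=2h$.

*Part (c), Algorithm 1.* Fix $j\in S_*$. We treat each $i\notin S_*$ separately, and at the end intersect the neighborhoods and take the worst constants. Choose $\sigma$ with $\rho_j(P)<\sigma<\rho_i(P)$. For $P'\in U$, write $Q=Q_i(P')$ and $\rho=\rho_i(P')$. Shrink $U$ so that, for some $\zeta<1$ and $A$,
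$$\sigma/\rho\le\zeta,\qquad\max_x\Pr\nolimits'_x(T_j>n)\le A\sigma^n\quad(n\ge0).$$
Put $u_n=(Q^n)_{jj}/\rho^n$. Then $u_{n+n'}\ge u_nu_{n'}$. Also $u_n\le1$, because a diagonal entry of a nonnegative matrix is at most its spectral radius.

Consider a path of length $n$ that avoids $i$ and visits $j$ at a positive time. Split it at its first such visit, at time $r\ge1$, and at its last, at time $n-r'$. There are $k$ pairs $(r,r')$ with $r+r'=k$. Each contributes probability at most $A\sigma^{r-1}(Q^{n-k})_{jj}A\sigma^{r'}$. Thus, for every $x$,
$$\rho^{-n}\Pr\nolimits'_x(T_i>n)\le A\zeta^n+\frac{A^2}\sigma\sum_{k=1}^nk\zeta^ku_{n-k}.\tag{4}$$

We draw two conclusions from Eqn. (4), with constants uniform on $U$. First, since $u_n\le1$,
$$\Pr\nolimits'_i(T_i>n)\le C\rho^n.\tag{5}$$
Second, for each $n$ the left side of (4) is at least $1$ for some $x$. Choose $k_1$ so large that, for all $n>k_1$, the term $A\zeta^n$ and the terms with $k>k_1$ total at most $1/2$. Then there is $c_1>0$ such that
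$$\max_{1\le k\le k_1}u_{n-k}\ge c_1\qquad(n>k_1).\tag{6}$$

Let $\ell(i)$ be the distance from $i$ to $j$ in the graph of $P$. Following a shortest path gives
$$(Q^t)_{ij}\ge\eta^{|S|}\rho^tu_{t-\ell(i)}\qquad(t\ge\ell(i)).\tag{7}$$
Given a break at threshold $t$, the next anchor is $y$ with probability $(Q^t)_{iy}/\Pr'_i(T_i>t)$. In view of (5), we need $(Q^t)_{i,f(i,t)}/\rho^t$ to be bounded below for large $t$.

*Positive diagonal.* Here $u_1\ge\eta$. By (6), $u_n\ge c_1\eta^{k_1}$ for $n>k_1$. By (7), we may take $f(i,t)=j$.

*Symmetric zero pattern.* Applied at $P'=P$, Eqn. (6) shows that $j$ lies on a closed path of positive length that avoids $i$. So there is a state $b\ne i$ with $p_{jb}>0$, and hence $p_{bj}>0$. Thus $u_2\ge\eta^2$ on $U$. With $k$ supplied by (6),
$$u_{2n}\ge u_{n-k}^2\,u_2^k\ge c_1^2\eta^{2k_1}\qquad(n>k_1).$$
If $t-\ell(i)$ is even, take $f(i,t)=j$ and use (7). If it is odd, take $f(i,t)=b$ and use $(Q^t)_{ib}\ge\eta(Q^{t-1})_{ij}$.

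One application of $f$ leads to $j$ or to a state at distance one from $j$. From a state outside $S_*$ at distance one, an odd threshold leads to $j$. One of the next two thresholds is odd, so $S_*$ is reached in at most three steps. ■

## B Extremal Chains: Proof of Proposition 1

Fix integers $L\ge4$ and $M\ge1$, and put $\delta=1/L$. The states are a ladder $0,\dots,M-1$ and four further states $w_1,w_2,y,z$. The transitions are as follows.

- From a ladder state, go to $0$ with probability $\delta$ and otherwise climb one rung. Climbing from $M-1$ leads to $w_1$ or $w_2$, with equal probability.
- From $w_1$ or $w_2$, go to $z$ with probability $\delta$ and otherwise stay.
- From $y$, go to $0$ with probability $\delta$ and otherwise stay.
- From $z$, go to each of $w_1,w_2,y$ with probability $\delta$, and otherwise go to $0$.

This chain is irreducible.

*Hitting times.* From every state other than $z$, the next step enters $\{0,z\}$ with probability $\delta$. So $E_x[T_0]\le L+E_z[T_0]$ for $x\ne z$. Moreover,
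$$E_z[T_0]=1+\delta L+2\delta(L+E_z[T_0]),$$
which gives $E_z[T_0]\le8$.

An attempt to climb the ladder from $0$ has mean length $L(1-(1-\delta)^M)$ and succeeds with probability $(1-\delta)^M$. Leaving the ladder therefore takes mean time $L((1-\delta)^{-M}-1)$. A passage from $y$ to $z$ adds two waits of mean $L$. Hence
$$H_*\le H_0\le L+8,\qquad H_z\ge E_y[T_z]=L\big(1+(1-\delta)^{-M}\big).\tag{8}$$

*Escape rates.* Deleting $z$ leaves the classes $\{w_1\}$, $\{w_2\}$ and $\{y\}$, each with spectral radius $1-\delta$, and the ladder. The spectral radius of the ladder is $1/\xi$, where $\xi>0$ solves
$$\Phi(\xi):=\sum_{k=1}^M\delta(1-\delta)^{k-1}\xi^k=1 .$$
Deleting any $x\ne z$ leaves an irreducible block $\{z,w_r\}$ with a diagonal entry $1-\delta$. So $\rho_x>1-\delta$ for all $x\neq z$.

*Part (a).* Take $M=L-1$. Then $\Phi(1/(1-\delta))=M\delta/(1-\delta)=1$. So $\rho_z=1-\delta$, and $z$ is the unique fastest state. By Eqn. (8) and Theorem 2, $H_z/H_*\to1+e$ as $L\to\infty$. Balance at $z$ gives $\pi_z=2\delta\pi_{w_1}$, so $\pi_z/\max_x\pi_x\to0$.

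To obtain (C), replace $P$ by $(I+P)/2$. This maps each $\rho_x$ to $(1+\rho_x)/2$ and doubles mean hitting times between distinct states. It preserves $\pi$ and the mean return times. All the conclusions therefore persist.

*Part (b).* Choose $s''\in(s',s)$ and $a$ with $\log\psi(s)<a<\log\psi(s'')$. Take $M=\lfloor aL\rfloor$. By Eqn. (8), $H_z>(1+\psi(s))H_*$ for large $L$, so $B_m\ge N_z(m)$. As $L\to\infty$,
$$\Phi(e^{s''/L})\to\int_0^ae^{(s''-1)u}\,du<1 .$$
Since also $1-\delta<e^{-s''/L}$, we get $\kappa_z\ge s''/L$ for large $L$. On the other hand, $\kappa_*\le-\log(1-1/L)$. Hence $\kappa_z/\kappa_*>s'$ for large $L$, and Theorem 1(c) completes the proof. ■
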